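# Capacity Planning with Independent Ambiguous Demands: A Sharp Bound on the Conservatism of CVaR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust planning models routinely replace a chance constraint by a constraint on the conditional value-at-risk (CVaR). We determine the largest amount of capacity that this replacement can waste. The uncertain factors are assumed to be independent and nonnegative, with ambiguity sets closed under mean-preserving contraction, as when means, ranges, and upper bounds on variances are given. The load may be any continuous, monotone, subadditive, and subhomogeneous function of them, so joint capacity constraints and square-root inventory costs are covered. At every risk level $\epsilon\le 0.1$, the worst-case CVaR is at most $1+\epsilon^{-1}\ln\frac1{1-\epsilon}=2+O(\epsilon)$ times the worst-case value-at-risk, and this constant is best possible. For linear programs, we approach the same factor by efficient algorithms in two cases: joint constraints with mean and range information, and, at a fixed risk level and accuracy, individual constraints with variance bounds as well. Achieving any factor below 2 is NP-hard, for joint constraints at every risk level and for a single constraint at small risk levels.

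*Key words:* distributionally robust optimization; chance constraints; conditional value-at-risk; hardness of approximation; battery swapping

## 1. Introduction

Infrastructure is usually sized before its demand is known. A battery-swapping provider, for example, selects sites and grid connections with only rough forecasts of electric vehicle adoption. Mak et al. (2013) model this situation through independent random factors whose means, variances, and supports are known. Each station must respect its grid limit with high probability under every distribution that fits this information.

The requirement is difficult to optimize over. The set of acceptable designs is not convex, and independence makes the set of distributions nonconvex too. Like much of the literature, Mak et al. substitute a CVaR constraint. The resulting design is safe, but the planner does not learn how much capacity was spent on mathematical convenience, or whether a better algorithm could recover it. For a known distribution, no bound is possible. A load that is positive with probability below $\epsilon$ has value-at-risk (VaR) zero and positive CVaR.

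In this paper, we show that ambiguity changes the answer. A family defined by means and upper bounds on dispersion allows a large, rare demand to be exchanged for a smaller, more frequent one. We prove that such exchanges, made separately for each factor, turn any expected overload into a probability of overload at an exact exchange rate. For nonnegative independent factors and a load $f$ satisfying the assumptions of §3,

$$\sup_{\mathbb P}E_{\mathbb P}(f-t)^+\le t\ln\frac1{1-p},\qquad\text{whenever } p=\sup_{\mathbb P}\mathbb P(f>t)\le0.1 .$$

The bound does not depend on the number of factors or on the number of constraints that must hold jointly.

This inequality gives the exact worst ratio of CVaR to VaR, which is about 2.026 at a 5% risk level. It also gives a convex relaxation of the chance constraint. A solution of the relaxation exceeds $\alpha$ times the capacity with probability at most about $\epsilon/(\alpha-1)$, simultaneously for all $\alpha>1$. We prove that, as $\epsilon\to0$, no point of this trade-off can be improved in polynomial time unless P = NP.

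We review related work in §2 and describe the setting in §3. Section 4 presents the bound, §5 the algorithms and their limits, and §6 concludes. All proofs are in the appendix.

## 2. Literature Review

Safe approximations under independent perturbations were developed by Ben-Tal and Nemirovski (2000), Bertsimas and Sim (2004), and Chen et al. (2007). Nemirovski and Shapiro (2006) show that CVaR is the tightest member of a natural family of convex approximations. Chen and Sim (2009) apply it to goal-driven models, Chen et al. (2010) to joint constraints, and Postek et al. (2018) construct approximations from means and mean absolute deviations. These papers prove safety and compare approximations with each other. Our comparison is with the chance constraint itself.

More is known when independence is dropped. Zymler et al. (2013) show that CVaR is exact for a single concave or quadratic constraint under mean and covariance information. Hanasusanto et al. (2015, 2017) identify tractable and intractable ambiguous chance constraints. Xie and Ahmed (2020) rule out constant-factor approximation of general chance-constrained programs and obtain a bicriteria guarantee for covering problems by enlarging the risk level. Jiang and Xie (2022) improve on CVaR using a hinge loss. Our guarantee concerns capacity constraints and is available without any increase in risk.

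Several classical ideas enter our proofs. The separation of exceptional values from ordinary ones, and the first-passage argument, go back to Hoffmann-Jørgensen (1974). Hitczenko and Montgomery-Smith (2001) use them to compare quantiles and moments up to constants, and Kleinberg et al. (2000) use the same separation in stochastic packing. Arguments of this kind suffice for *some* constant in our setting. Our contributions are the optimal constant, its validity for nonlinear and joint constraints, and the matching hardness. Sharp upper bounds on tails of independent sums, such as those of Strack and Westermann (2026), run in the opposite direction to our inequality.

## 3. Problem Description and Notation

### 3.1. Demand Model

Demand is driven by factors $\tilde{\mathbf z}=(\tilde z_1,\dots,\tilde z_L)$. A random variable $Y$ is a *contraction* of $X$ if $E\phi(Y)\le E\phi(X)$ for every convex $\phi$. Equivalently, $EY=EX$ and $E(Y-x)^+\le E(X-x)^+$ for all $x$ (Shaked and Shanthikumar 2007).

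**Assumption 1.** *The factors are independent. The law of $\tilde z_l$ belongs to a nonempty family $\mathbb F_l$ of laws on $[0,\infty)$ with finite means, and $\mathbb F_l$ contains every contraction of each of its members.*

We write $\mathbb F$ for the family of product laws. The assumption holds when $\mathbb F_l$ is defined by a mean, an interval containing the support, and upper bounds on expectations of convex functions. Bounds on the variance, the mean absolute deviation, and the moment generating function are examples. Mak et al. (2013) prescribe the variance exactly, whereas we treat it as an upper bound. Proposition 4(c) shows that this change is necessary.

### 3.2. Loads

**Assumption 2.** *The load $f:\mathbb R_+^L\to\mathbb R_+$ is continuous and nondecreasing, with $f(\mathbf 0)=0$. It satisfies $f(\mathbf y+\mathbf z)\le f(\mathbf y)+f(\mathbf z)$, and $f(s\mathbf z)\le sf(\mathbf z)$ for all $s\ge1$.*

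Nonnegative linear functions qualify. The class is closed under sums, maxima, and composition with continuous, nondecreasing, concave functions that vanish at zero.

Consider a swapping network in which the demand rate $\lambda_j$ at station $j$ is a nonnegative linear function of the factors. If $g_j$ is the largest rate that the station can support, the load $\max_j\lambda_j/g_j$ describes all grid limits jointly. The total battery stock, of the form $\sum_j(k_1\lambda_j+k_2\sqrt{\lambda_j})$ with $k_1,k_2\ge0$, is also a load. Fixed costs can be included through a constant factor.

### 3.3. Risk Measures

The worst-case overload probability and expected overload are

$$p(t)=\sup_{\mathbb P\in\mathbb F}\mathbb P\big(f(\tilde{\mathbf z})>t\big),\qquad H(t)=\sup_{\mathbb P\in\mathbb F}E_{\mathbb P}\big(f(\tilde{\mathbf z})-t\big)^+ .$$

For $\epsilon\in(0,1)$, the capacities required by the chance constraint and by its CVaR approximation are

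$$V_\epsilon=\inf\{t\ge0:p(t)\le\epsilon\},\qquad C_\epsilon=\inf_{t\ge0}\{t+H(t)/\epsilon\}.$$

Markov's inequality gives $V_\epsilon\le C_\epsilon$. The CVaR under each $\mathbb P\in\mathbb F$ is at most $C_\epsilon$, so our upper bounds also apply when the supremum is taken outside the infimum. Throughout, $u(p)=\ln\frac1{1-p}$.

## 4. Distributionally Robust Bound on Expected Overload

### 4.1. A Reverse Markov Inequality

Markov's inequality bounds an overload probability by an expectation. Our main result goes the other way.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold, and let $t>0$. If $p(t)\le0.1$, then*

$$H(t)\le t\,u(p(t)).\tag{1}$$

*For every value $p(t)<1$, we have $H(t)\le2t\,u(p(t))$.*

Inequality (1) is a property of the family $\mathbb F$ and can fail for an individual member. The proof starts from a distribution with a large expected overload and finds a product of contractions that overloads often. Values of one factor that cause an overload by themselves are contracted to just above the threshold. The harder task is to control overloads caused by many factors together without losing anything in the constant.

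### 4.2. Accuracy of the CVaR Approximation

**Proposition 2.** *Under Assumptions 1 and 2, for every $\epsilon\in(0,0.1]$,*

$$V_\epsilon\le C_\epsilon\le\kappa(\epsilon)V_\epsilon,\qquad\text{where }\kappa(\epsilon)=1+u(\epsilon)/\epsilon.$$

*For each such $\epsilon$, no smaller constant is valid, even when $f(\mathbf z)=\max_lz_l$ and the families are defined by means and ranges.*

The constant is approximately 2.054, 2.026, and 2.005 at risk levels of 10%, 5%, and 1%, respectively.

Proposition 1 also applies to a planner who wants to keep a cost satisfying Assumption 2 below a target $t$. Suppose that the best design misses the target with worst-case probability $p^*\le0.1$. A design minimizing $H(t)$ then has $H(t)\le t\,u(p^*)$. Its cost therefore exceeds $\alpha t$ with worst-case probability at most $u(p^*)/(\alpha-1)$, for every $\alpha>1$.

## 5. Chance-Constrained Planning Model

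With capacities normalized to one, consider

$$\min_{\mathbf x\in\mathcal X}\ \mathbf c^\top\mathbf x\quad\text{subject to}\quad\inf_{\mathbb P\in\mathbb F}\mathbb P\big(A_i(\mathbf x)\tilde{\mathbf z}\le\mathbf 1\big)\ge1-\epsilon,\quad i=1,\dots,m.\tag{2}$$

All data are rational, and $\mathcal X$ is a polytope. Each matrix $A_i(\mathbf x)$ is affine in $\mathbf x$ and nonnegative on $\mathcal X$. A constraint is *individual* if its matrix has one row and *joint* otherwise.

When (2) is feasible, we call $\mathbf x\in\mathcal X$ an *$(\alpha,\beta)$-solution* if it costs no more than any feasible point and

$$\inf_{\mathbb P\in\mathbb F}\mathbb P\big(A_i(\mathbf x)\tilde{\mathbf z}\le\alpha\mathbf 1\big)\ge1-\beta\epsilon\quad\text{for all }i.$$

Thus $\alpha$ measures extra capacity and $\beta$ measures extra risk.

### 5.1. Tractable Relaxation

For a nonnegative matrix $A$, define the convex function

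$$G(A)=\sup_{\mathbb P\in\mathbb F}E_{\mathbb P}\big(\|A\tilde{\mathbf z}\|_\infty-1\big)^+ .$$

When $\epsilon\le0.1$, Proposition 1 shows that every feasible point of (2) satisfies $G(A_i(\mathbf x))\le u(\epsilon)$. Constraints of this form are the integrated chance constraints of Klein Haneveld (1986). Here they form a valid *relaxation* of (2).

**Proposition 3.** *Suppose that $\epsilon\le0.1$, $\delta\in(0,1)$, and (2) is feasible. In each case below, one can compute a single point that is an $(\alpha,\beta)$-solution for all $\alpha>1$ and $\beta>0$ satisfying*

$$(\alpha-1)\beta\ge(1+\delta)\,u(\epsilon)/\epsilon.\tag{3}$$

*(a) Each $\mathbb F_l$ consists of the contractions of a given finitely supported law on $[0,\infty)$. Joint constraints are allowed. The algorithm succeeds with probability at least $1-\omega$, in time polynomial in the input size, $1/\epsilon$, $1/\delta$, and $\ln(1/\omega)$.*

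*(b) Each $\mathbb F_l$ is defined by a mean, a bounded nonnegative range, and an upper bound on the standard deviation, and all constraints are individual. The algorithm is deterministic and runs in polynomial time for fixed $\epsilon$ and $\delta$.*

Case (a) includes mean and range information, for which the given law is supported on the two endpoints. It also allows a bound on the mean absolute deviation, through the three-point law of Ben-Tal and Hochman (1972). The algorithm solves one linear program. With binary location decisions, the same construction gives a mixed-integer linear program of polynomial size with the same guarantee.

Taking $\beta=1$ gives a capacity factor arbitrarily close to $\kappa(\epsilon)$, with no loss in cost or reliability.

### 5.2. Limits on Solution Accuracy

The next result shows that these losses are inherent in the problem.

**Proposition 4.** *Fix $\alpha>1$, $\beta>0$, and a rational $\epsilon\in(0,1)$. In each case below, unless P = NP, no polynomial-time algorithm finds an $(\alpha,\beta)$-solution to every feasible instance of (2) with $m=1$.*

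*(a) The constraint is individual, the families are defined by means and ranges, $(\alpha-1)\beta<1$, and $\epsilon$ is sufficiently small in terms of $\alpha$ and $\beta$.*

*(b) The constraint is joint, the families are defined by means and ranges, $\alpha<2$, and $\beta=1$.*

*(c) The constraint is individual, the families are defined by means, ranges, and exact variances, and $\epsilon$ is sufficiently small in terms of $\alpha$ and $\beta$. There is no further restriction on $\alpha$ or $\beta$.*

Randomized algorithms are excluded as well unless NP ⊆ BPP. Because $u(\epsilon)/\epsilon\to1$, part (a) and (3) identify the curve $(\alpha-1)\beta=1$ as the limit of tractability at small risk levels. For joint constraints with mean and range information at $\epsilon=0.05$, the best achievable capacity factor lies between 2 and 2.026. Part (c) shows that stating variances as equalities, rather than as upper bounds, destroys every constant guarantee.

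## 6. Conclusion

For independent nonnegative factors with contraction-closed ambiguity, and for the loads of Assumption 2, we have found the exact worst-case conservatism of CVaR at all risk levels up to 10%. The factor tends to two as the risk level falls, and improving on two is NP-hard.

The scope has limits. The factor multiplies total capacity, not just the margin above the mean. It concerns CVaR itself, and further conic bounds on CVaR may lose more. The return-on-investment constraint of Mak et al. (2013) subtracts a random revenue and is not covered, because its load is not monotone. We leave open whether (1) holds for all $p(t)<1$, and whether Proposition 3(b) extends to joint constraints.

## Appendix. Proofs

### A.1. Proof of Proposition 1

Replacing $f$ by $f/t$, we take $t=1$. All random vectors below have independent, nonnegative, integrable coordinates. Write $Y\preceq X$ if $E(Y_l-x)^+\le E(X_l-x)^+$ for all $l$ and all $x\ge0$. Define

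$$U(X)=\sup_{Y\preceq X}\big[-\ln P(f(Y)\le1)\big].$$

**Lemma 1.** *If the law of $X$ belongs to $\mathbb F$, then $U(X)\le u(p(1))$.*

*Proof.* Let $Y\preceq X$. Since $EY_l\le EX_l$, there is $k_l\ge0$ such that $Z_l=\max(Y_l,k_l)$ has mean $EX_l$. For $x\ge k_l$, we have $E(Z_l-x)^+=E(Y_l-x)^+$. For $x<k_l$, we have $E(Z_l-x)^+=EX_l-x$. Both are at most $E(X_l-x)^+$, so $Z_l$ is a contraction of $X_l$. The law of $Z$ therefore belongs to $\mathbb F$, and $P(f(Y)>1)\le P(f(Z)>1)\le p(1)$. ∎

It now suffices to prove, for every $X$ with $U(X)<\infty$, that

$$E(f(X)-1)^+\le K\,U(X),\tag{4}$$

with $K=2$ in general and $K=1$ when $U(X)\le\ln(10/9)$. We abbreviate $U=U(X)$ and $T(s)=P(f(X)>s)$.

**Step 1: Exchanging size for frequency.** The coordinatewise argument in the next lemma is a classical one for monotone events; compare Grimmett (1999, Theorem 2.38).

**Lemma 2.** *For $s\ge1$, we have $T(s)\le1-e^{-U/s}$.*

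*Proof.* Let $F_l$ be the distribution function of $X_l$, and let $M$ have independent coordinates with distribution functions $F_l^s$. Since $1-F_l^s\le s(1-F_l)$,

$$E(M_l/s-x)^+=\frac1s\int_{sx}^\infty(1-F_l^s)\le E(X_l-x)^+\qquad(x\ge0).$$

Thus $M/s\preceq X$. By Assumption 2, $f(M/s)\le1$ implies $f(M)\le s$. Hence $P(f(M)\le s)\ge e^{-U}$.

Next, let $g$ be nonincreasing with values in $[0,1]$. Put $\phi=g\circ F_l^{-1}$, where $F_l^{-1}$ is the quantile function, and put $\Phi(v)=\int_0^v\phi$. Then $\Phi(v)\ge v\phi(v)$, and so

$$E[g(M_l)^s]=\int_0^1sv^{s-1}\phi(v)^s\,dv\le\int_0^1s\Phi(v)^{s-1}\phi(v)\,dv=(Eg(X_l))^s.$$

Apply this inequality to the last argument of

$$g_l(x_1,\dots,x_l)=P\big(f(x_1,\dots,x_l,X_{l+1},\dots,X_L)\le s\big).$$

It gives $E[g_l(M_1,\dots,M_l)^s]\le E[g_{l-1}(M_1,\dots,M_{l-1})^s]$. Chaining from $l=L$ down to $l=1$ yields $e^{-U}\le P(f(M)\le s)\le(1-T(s))^s$. ∎

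**Step 2: Overloads that need several factors.** Call $X$ *light* if $f(X_l\mathbf e_l)\le1$ almost surely for every $l$, where $\mathbf e_l$ is the $l$th unit vector. The symbols $X_{<i}$, $X_{\le i}$, $X_{>i}$, $X_{\ge i}$, and $X_{\ne i}$ denote $X$ with all other coordinates set to zero.

For a level $a\ge1$, define

$$\tau=\min\{i:f(X_{\le i})>a\},\qquad v_i=-\ln P(f(X_{\le i})\le a),$$

with $\tau=\infty$ if there is no such index. By Lemma 2, $0=v_0\le\dots\le v_L\le U/a$. Also, $P(\tau=i)=\int_{v_{i-1}}^{v_i}e^{-v}dv$. Therefore, for every $w\ge v_L$,

$$\sum_{i=1}^LP(\tau=i)(w-v_i)\le\int_0^we^{-v}(w-v)\,dv=w-1+e^{-w}\le\frac{w^2}2.\tag{5}$$

**Lemma 3.** *If $X$ is light and $s\ge2$, then*

$$T(s)\le\frac{2U^{3/2}}{s\sqrt{s-1}}+\frac{2U^2}{s^2}.$$

*Proof.* Take $a=s/2$. Let $\rho=\max\{i:f(X_{\ge i})>a\}$, with $\rho=0$ if there is no such index. Suppose that $f(X)>s$. Then $\tau\le L$ and $f(X_{<\tau})\le a$. Subadditivity gives $f(X_{\ge\tau})>a$, so $\rho\ge\tau$.

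We first bound $P(\rho>\tau)$. By monotonicity and independence, $e^{-v_L}\le e^{-v_i}P(f(X_{>i})\le a)$. Hence $P(f(X_{>i})>a)\le v_L-v_i$, and (5) gives

$$P(\rho>\tau)=\sum_iP(\tau=i)\,P(f(X_{>i})>a)\le v_L^2/2\le2U^2/s^2.$$

If instead $\rho=\tau=i$ and $f(X)>s$, lightness implies that all three of the events

$$\{\tau=i\},\qquad\{\rho=i\},\qquad\{f(X_{\ne i})>s-1\}$$

occur. They depend on $(X_{<i},X_i)$, $(X_i,X_{>i})$, and $(X_{<i},X_{>i})$, respectively. These are the three pairs formed from three independent blocks.

For such events, the probability of the intersection is at most the square root of the product of their probabilities. This is the inequality of Loomis and Whitney (1949). It follows by applying the Cauchy–Schwarz inequality first in $X_i$ and then in $(X_{<i},X_{>i})$. Summing over $i$ and applying Cauchy–Schwarz again,

$$P(f(X)>s,\ \rho=\tau)\le\sqrt{T(s-1)}\sum_{i=1}^L\sqrt{P(\tau=i)P(\rho=i)}\le\sqrt{T(s-1)}\;T(s/2).$$

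Lemma 2 gives $T(s-1)\le U/(s-1)$ and $T(s/2)\le2U/s$. ∎

**Lemma 4.** *Inequality (4) holds when $X$ is light.*

*Proof.* We use induction on $L$, the case $L=0$ being trivial. Take $a=1$.

If $Y\preceq X_{>i}$ is independent of $X$, then $X_{\le i}+Y\preceq X$, and

$$e^{-U}\le P(f(X_{\le i}+Y)\le1)\le e^{-v_i}P(f(Y)\le1).$$

Hence $U(X_{>i})\le U-v_i$. For $i\ge1$, the induction hypothesis applies with the same $K$ to the restriction of $f$ to its last $L-i$ coordinates.

On $\{\tau=i\}$, subadditivity and lightness give $f(X)\le2+f(X_{>i})$. By independence, the induction hypothesis, and (5),

$$E(f(X)-3)^+\le\sum_iP(\tau=i)\,E(f(X_{>i})-1)^+\le K(U-1+e^{-U}).$$

Since $E(f(X)-1)^+=\int_1^3T+E(f(X)-3)^+$, it remains to show that

$$\int_1^3T(s)\,ds\le K(1-e^{-U}).\tag{6}$$

For $K=2$, this follows from $T(s)\le1-e^{-U}$.

For $K=1$, we have $U\le\ln(10/9)<0.106$. Lemma 2 and the bound $1-e^{-x}\le x-x^2/2+x^3/6$ give

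$$\int_1^2T\le U\ln2-\frac{U^2}4+\frac{U^3}{16}.$$

Lemma 3 gives

$$\int_2^3T\le4\Big(\arctan\sqrt2-\frac\pi4\Big)U^{3/2}+\frac{U^2}3\le0.68\,U^{3/2}+\frac{U^2}3.$$

Because $1-e^{-U}\ge U-U^2/2$, inequality (6) follows from

$$\ln2+0.68\sqrt U+\frac{7U}{12}+\frac{U^2}{16}\le0.694+0.222+0.062+0.001<1.\qquad∎$$

**Step 3: Overloads caused by one factor.** Now let $X$ be arbitrary with $U<\infty$. Let $D$ be the set of indices $l$ with $P(f(X_l\mathbf e_l)>1)>0$. For $l\in D$, put

$$b_l=\max\{x:f(x\mathbf e_l)\le1\}\in(0,\infty),\qquad r_l=P(X_l>b_l),\qquad m_l=E[X_l\mathbf 1\{X_l>b_l\}].$$

We have $m_l>b_lr_l$. Choose $\gamma>1$ close enough to one that $q_l:=m_l/(\gamma b_l)\ge r_l$ for all $l\in D$. Because $(EX_l)\mathbf e_l\preceq X$ and $U$ is finite, $EX_l\le b_l$. Thus $r_l\le q_l<1$.

Obtain $X'$ from $X$ by conditioning on $X_l\le b_l$ for all $l\in D$. Then $X'$ is light. Given $Y'\preceq X'$, form $Y$ by replacing each $Y'_l$, $l\in D$, with $\gamma b_l$, independently and with probability $q_l$. For $l\in D$ and $x\ge0$,

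$$\begin{aligned}E(Y_l-x)^+&\le(m_l-q_lx)^++(1-q_l)E(X'_l-x)^+\\&\le(m_l-r_lx)^++(1-r_l)E(X'_l-x)^+\le E(X_l-x)^+.\end{aligned}$$

Thus $Y\preceq X$. Any replacement forces $f(Y)>1$, so

$$P(f(Y)\le1)=P(f(Y')\le1)\prod_{l\in D}(1-q_l).$$

Taking logarithms and optimizing over $Y'$ gives

$$U\ge U(X')+\sum_{l\in D}q_l.\tag{7}$$

Finally, obtain $X^\circ$ from $X$ by setting to zero every coordinate $l\in D$ that exceeds $b_l$. Each $X_l^\circ$ is stochastically smaller than $X'_l$. Assumption 2 gives $f(x\mathbf e_l)\le x/b_l$ for $x\ge b_l$, and hence

$$f(X)\le f(X^\circ)+\sum_{l\in D}\frac{X_l}{b_l}\mathbf 1\{X_l>b_l\}.$$

By (7), $U(X')\le U$, so Lemma 4 applies to $X'$ with the same $K$. Therefore

$$E(f(X)-1)^+\le E(f(X')-1)^++\gamma\sum_{l\in D}q_l\le K\,U(X')+\gamma\sum_{l\in D}q_l\le\gamma KU.$$

Letting $\gamma\downarrow1$ proves (4), and with it Proposition 1. ∎

### A.2. Proof of Proposition 2

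If $t>V_\epsilon$, then $p(t)\le\epsilon$, and (1) gives $C_\epsilon\le t+t\,u(\epsilon)/\epsilon$. Let $t\downarrow V_\epsilon$.

For sharpness, let $f$ be the maximum of $n+1$ factors. One factor is identically 1. Each of the others has range $[0,B]$, where $B>1$, and mean $q=1-(1-\epsilon)^{1/n}$. Markov's inequality and independence give $p(1)\le1-(1-q)^n=\epsilon$. Since $f\ge1$, we have $V_\epsilon=1$.

Under the laws supported on $\{0,B\}$, the load equals $B$ with probability $r=1-(1-q/B)^n\le\epsilon$, and equals 1 otherwise. Its CVaR is $1+(B-1)r/\epsilon$, which is a lower bound on $C_\epsilon$. This tends to $1+nq/\epsilon$ as $B\to\infty$, and $nq\to u(\epsilon)$ as $n\to\infty$. ∎

### A.3. Proof of Proposition 3

Write $u=u(\epsilon)\ge\epsilon$ and $\eta=\delta\epsilon/10$, and fix a rational $\bar u\in[u,u+\eta]$. Let $\boldsymbol\mu$ be the vector of means. The point mass at $\boldsymbol\mu$ belongs to $\mathbb F$. Together with Proposition 1, this shows that every feasible point satisfies

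$$A_i(\mathbf x)\boldsymbol\mu\le\mathbf 1,\qquad G(A_i(\mathbf x))\le\bar u\qquad\text{for all }i.\tag{8}$$

It suffices to find $\mathbf x\in\mathcal X$ that costs no more than any feasible point and has $G(A_i(\mathbf x))\le u+10\eta$ for all $i$. Markov's inequality then bounds the probability of exceeding $\alpha$ by $(1+\delta)u/(\alpha-1)$, which is at most $\beta\epsilon$ under (3). We delete factors with mean zero and rescale the others to have mean one.

**(a)** Let $\mathbb P^*$ be the product of the given laws. The integrand defining $G$ is convex in each factor, so its supremum is attained at $\mathbb P^*$.

We use importance sampling in the manner of Karp et al. (1989). Let $\mathbb Q$ have density $L^{-1}\sum_lz_l$ with respect to $\mathbb P^*$. To sample from it, choose one coordinate uniformly, draw that coordinate from its size-biased law, and draw the others from their given laws. For $\mathbf z\ne\mathbf 0$, define

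$$h(A,\mathbf z)=\frac{L\,(\|A\mathbf z\|_\infty-1)^+}{\sum_lz_l}.$$

Then $E_{\mathbb Q}h(A,\cdot)=G(A)$.

Let $J$ be the largest number of rows, and pad smaller matrices with zero rows. The linear constraints in (8) confine each matrix to $[0,1]^{J\times L}$. On this cube, $h$ lies in $[0,L]$ and is $L$-Lipschitz in $A$ for the maximum-entry norm.

Let $\hat G$ be the average of $h$ over $N$ independent samples. At each point of a grid of mesh $\eta/(4L)$, Hoeffding's inequality gives

$$P(|\hat G-G|>\eta/2)\le2e^{-N\eta^2/(2L^2)}.$$

Take $N=O\big(L^2\eta^{-2}[JL\ln(L/\eta)+\ln(1/\omega)]\big)$. By a union bound and the Lipschitz property, $|\hat G-G|\le\eta$ on the whole cube with probability at least $1-\omega$.

Now minimize $\mathbf c^\top\mathbf x$ over $\mathcal X$ subject to $A_i(\mathbf x)\boldsymbol\mu\le\mathbf 1$ and $\hat G(A_i(\mathbf x))\le\bar u+\eta$. With one auxiliary variable per sample and constraint, this is a linear program. On the event above, it admits every feasible point of (2), and its solution satisfies $G(A_i(\mathbf x))\le u+3\eta$.

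**(b)** We construct a separation routine. Fix a row $\mathbf a\ge\mathbf 0$ with $\sum_la_l\le1$, and put $S=\mathbf a^\top\tilde{\mathbf z}$.

*Finitely many laws suffice.* Let $\sigma_l$ be the bound on the standard deviation. If $\sigma_l=0$, there is only one law. Otherwise, form a grid from the mean 1, the endpoints of the range, and all points $1\pm\eta\sigma_l(1+\eta)^k$, $k=0,1,\dots$, that lie in the range.

Round $\tilde z_l$ randomly to its two neighboring grid points, preserving its conditional mean. The result $z'_l$ satisfies $|z'_l-1|\le(1+\eta)|\tilde z_l-1|+\eta\sigma_l$, so its standard deviation is at most $(1+2\eta)\sigma_l$. Consequently,

$$z''_l=1+\frac{z'_l-1}{1+2\eta}$$

has its law in $\mathbb F_l$ and is supported on a fixed set of polynomial size. Independent rounding does not decrease $E(S-1)^+$, by Jensen's inequality. Shrinking decreases it by at most $2\eta\sum_la_lE|z'_l-1|\le4\eta$.

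The laws in $\mathbb F_l$ on this fixed set form a polytope. Its vertices have at most three atoms and can be listed in polynomial time. Since the expectation is linear in each marginal, some product of vertices has $E(S-1)^+\ge G(\mathbf a)-4\eta$.

*A nearly worst product can be found.* We use an exponential-sum approximation, as in Li and Deshpande (2011). We have $E(S-1)^+=\sum_la_l-1+E(1-S)^+$. The function $y\mapsto(1+\ln y)^+$, with value zero at zero, is continuous on $[0,1]$. It is therefore within $\eta$ of a rational polynomial $\sum_{d=0}^n\xi_dy^d$ that depends only on $\eta$. Taking $y=e^{-S}$ shows that $E(1-S)^+$ is within $\eta$ of

$$\sum_{d=0}^n\xi_d\prod_lEe^{-da_l\tilde z_l}.\tag{9}$$

Choose the marginals one at a time, recording the vector of partial products for $d=1,\dots,n$. After each stage, keep one partial choice in each occupied cube of side $\eta/(L\sum_d|\xi_d|)$ in $[0,1]^n$. There are polynomially many cubes. Multiplication by numbers in $[0,1]$ does not enlarge errors, so this procedure maximizes (9) to within $\eta$. Allowing another $\eta$ for evaluating the exponentials, we obtain a product of vertices $\mathbb P$ with $E_{\mathbb P}(S-1)^+\ge G(\mathbf a)-8\eta$.

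*This product yields a cut.* Round each $a_l\tilde z_l$ down to a multiple of $\eta/L$, and let $B$ be the event that the rounded sum exceeds one. Then $S>1$ on $B$, and $S\le1+\eta$ off $B$. The affine function

$$\ell(\mathbf a')=\sum_la'_lE_{\mathbb P}[\tilde z_l\mathbf 1_B]-\mathbb P(B)$$

therefore satisfies $\ell\le G$ on all nonnegative rows, and $\ell(\mathbf a)\ge G(\mathbf a)-9\eta$. Its coefficients can be computed exactly by convolution, merging all partial sums above one. They are sums of products of vertex probabilities and grid values, so their encoding lengths have a polynomial bound independent of $\mathbf a$. If $\ell(\mathbf a)\le\bar u$, accept $\mathbf a$, in which case $G(\mathbf a)\le u+10\eta$. Otherwise, return the valid cut $\ell\le\bar u$.

*Optimization.* Let $\mathcal K$ be the polytope defined by $\mathcal X$, the linear constraints in (8), and all cuts that the routine can return. It contains the feasible set of (2). Its minimum cost $c^*$ has polynomial encoding length.

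For any cost bound, the ellipsoid method (Grötschel et al. 1988) either finds a point within that bound whose rows are all accepted, or certifies that the bound is below $c^*$. Bisect between a failed bound and a successful one until their interval contains at most one rational of the encoding length allowed for $c^*$. Test that rational too, if there is one. The cheapest accepted point found costs at most $c^*$. ∎

### A.4. Proof of Proposition 4

We use the following theorem of Dinur et al. (2005). Fix $k\ge3$ and a sufficiently small $\eta>0$. Consider hypergraphs with edges of size at most $k$ and nonnegative vertex weights $w_v$ summing to one. It is NP-hard to distinguish between these two cases:

- **Yes:** some vertex cover has weight at most $\varphi=1/(k-1)+\eta$.
- **No:** every vertex cover has weight at least $1-\eta$.

Given such a hypergraph, take $\mathbf c=\mathbf 0$ and

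$$\mathcal X=\Big\{\mathbf x:\ 0\le x_v\le1\text{ for every }v,\ \ \sum_{v\in e}x_v\ge1\text{ for every edge }e\Big\}.$$

For each $\mathbf x\in\mathcal X$, the set $W(\mathbf x)=\{v:x_v\ge1/k\}$ is a cover. In each part, we show that (2) is feasible in the Yes case. We also show that $\mathbf x$ cannot be an $(\alpha,\beta)$-solution if $W(\mathbf x)$ has weight at least $1-\eta$. Running an algorithm and inspecting $W(\mathbf x)$ would then distinguish the two cases.

**(a)** Choose rationals $\Lambda$ and $\lambda$ with $\alpha-1<\Lambda<\lambda<1/\beta$, and a rational $\zeta>0$ with $(1+\Lambda)/(1+2\zeta)>\alpha$. Choose $k$ large and then $\eta$ small so that

$$\lambda':=(1+k\Lambda)\varphi<\lambda,\qquad1-\eta>\beta\lambda.$$

Put $R=\epsilon/\lambda$. Give $\tilde z_v$ range $[0,1]$ and mean $Rw_v$, and use the single row

$$a_v(\mathbf x)=\frac{1+k\Lambda x_v}{1+2\zeta}.$$

In the Yes case, let $\mathbf x$ be the indicator of a cover $C$ of weight at most $\varphi$. Put

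$$S_1=(1+k\Lambda)\sum_{v\in C}\tilde z_v,\qquad S_2=\sum_{v\notin C}\tilde z_v.$$

These sums are independent, with means at most $\lambda'R$ and $R$. A violation means that $S_1+S_2>1+2\zeta$. In that event, either $S_1>1$, or $S_2>1+\zeta$, or both sums exceed $\zeta$.

On the unit cube, $(\sum_vz_v-1)^+\le\sum_{v<v'}z_vz_{v'}$. Indeed, the inequality holds at the vertices, its left side is convex, and its right side is multilinear. Thus $E(S_2-1)^+\le R^2/2$. Under every $\mathbb P\in\mathbb F$, Markov's inequality bounds the violation probability by

$$\lambda'R+\frac{R^2}{2\zeta}+\frac{\lambda'R^2}{\zeta^2}.$$

For small $\epsilon$, this is at most $\lambda R=\epsilon$, so (2) is feasible.

Now suppose that $W(\mathbf x)$ has weight at least $1-\eta$. Each $v\in W(\mathbf x)$ has $a_v(\mathbf x)>\alpha$. Under Bernoulli laws, the load exceeds $\alpha$ with probability at least $1-e^{-(1-\eta)R}$. Since $(1-\eta)/\lambda>\beta$, this exceeds $\beta\epsilon$ for small $\epsilon$.

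**(b)** Choose $\Lambda$, $k$, and $\eta$ as in (a) with $\beta=1$, so that $\lambda'<1-\eta$. Choose a rational $R$ with $\lambda'R<u(\epsilon)<(1-\eta)R$. For each vertex $v$, create $n$ factors $\tilde z_{v,1},\dots,\tilde z_{v,n}$, each with range $[0,1]$ and mean $Rw_v/n$. Require jointly that $(1+k\Lambda x_v)\tilde z_{v,j}\le1$ for all $v$ and $j$.

In the Yes case, take the indicator of $C$. Rows outside $C$ never fail. By Markov's inequality and independence, all rows hold with probability at least

$$\prod_{v\in C}\big(1-(1+k\Lambda)Rw_v/n\big)^n\ge\exp\Big(-\frac{\lambda'R}{1-(1+k\Lambda)R/n}\Big).$$

This is at least $1-\epsilon$ for a sufficiently large constant $n$.

If $W(\mathbf x)$ has weight at least $1-\eta$, Bernoulli laws make some row exceed $\alpha$ with probability at least $1-e^{-(1-\eta)R}>\epsilon$.

**(c)** Choose $k$ and $\eta$ with $\beta\varphi<1-\eta$, and put $R=\epsilon/\varphi$. Give $\tilde z_v$ range $[0,1]$, mean $Rw_v$, and variance exactly $Rw_v(1-Rw_v)$. These data force a Bernoulli law. Use the row $a_v(\mathbf x)=2k\lceil\alpha\rceil x_v$.

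In the Yes case, the indicator of $C$ gives a nonzero load with probability at most $\varphi R=\epsilon$. If $W(\mathbf x)$ has weight at least $1-\eta$, the load exceeds $\alpha$ with probability at least $1-e^{-(1-\eta)R}$. This exceeds $\beta\epsilon$ for small $\epsilon$. ∎

## References

Ben-Tal A, Hochman E (1972) More bounds on the expectation of a convex function of a random variable. *J. Appl. Probab.* 9(4):803–812.

Ben-Tal A, Nemirovski A (2000) Robust solutions of linear programming problems contaminated with uncertain data. *Math. Programming* 88(3):411–424.

Bertsimas D, Sim M (2004) The price of robustness. *Oper. Res.* 52(1):35–53.

Chen W, Sim M (2009) Goal-driven optimization. *Oper. Res.* 57(2):342–357.

Chen W, Sim M, Sun J, Teo CP (2010) From CVaR to uncertainty set: Implications in joint chance-constrained optimization. *Oper. Res.* 58(2):470–485.

Chen X, Sim M, Sun P (2007) A robust optimization perspective on stochastic programming. *Oper. Res.* 55(6):1058–1071.

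Dinur I, Guruswami V, Khot S, Regev O (2005) A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.* 34(5):1129–1146.

Grimmett G (1999) *Percolation*, 2nd ed. (Springer, Berlin).

Grötschel M, Lovász L, Schrijver A (1988) *Geometric Algorithms and Combinatorial Optimization* (Springer, Berlin).

Hanasusanto GA, Roitch V, Kuhn D, Wiesemann W (2015) A distributionally robust perspective on uncertainty quantification and chance constrained programming. *Math. Programming* 151:35–62.

Hanasusanto GA, Roitch V, Kuhn D, Wiesemann W (2017) Ambiguous joint chance constraints under mean and dispersion information. *Oper. Res.* 65(3):751–767.

Hitczenko P, Montgomery-Smith S (2001) Measuring the magnitude of sums of independent random variables. *Ann. Probab.* 29(1):447–466.

Hoffmann-Jørgensen J (1974) Sums of independent Banach space valued random variables. *Studia Math.* 52:159–186.

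Jiang N, Xie W (2022) ALSO-X and ALSO-X+: Better convex approximations for chance constrained programs. *Oper. Res.* 70(6):3581–3600.

Karp RM, Luby M, Madras N (1989) Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms* 10(3):429–448.

Klein Haneveld WK (1986) *Duality in Stochastic Linear and Dynamic Programming* (Springer, Berlin).

Kleinberg J, Rabani Y, Tardos É (2000) Allocating bandwidth for bursty connections. *SIAM J. Comput.* 30(1):191–217.

Li J, Deshpande A (2011) Maximizing expected utility for stochastic combinatorial optimization problems. *Proc. 52nd IEEE Sympos. Foundations Comput. Sci.*, 797–806.

Loomis LH, Whitney H (1949) An inequality related to the isoperimetric inequality. *Bull. Amer. Math. Soc.* 55:961–962.

Mak HY, Rong Y, Shen ZJM (2013) Infrastructure planning for electric vehicles with battery swapping. *Management Sci.* 59(7):1557–1575.

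Nemirovski A, Shapiro A (2006) Convex approximations of chance constrained programs. *SIAM J. Optim.* 17(4):969–996.

Postek K, Ben-Tal A, den Hertog D, Melenberg B (2018) Robust optimization with ambiguous stochastic constraints under mean and dispersion information. *Oper. Res.* 66(3):814–833.

Shaked M, Shanthikumar JG (2007) *Stochastic Orders* (Springer, New York).

Strack P, Westermann JM (2026) Sharp tail bounds beyond twice the mean. Preprint, arXiv:2608.06317.

Xie W, Ahmed S (2020) Bicriteria approximation of chance-constrained covering problems. *Oper. Res.* 68(2):516–533.

Zymler S, Kuhn D, Rustem B (2013) Distributionally robust joint chance constraints with second-order moment information. *Math. Programming* 137:167–198.
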